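\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\Om}{\Omega}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BV}{\operatorname{BV}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\loc}{\mathrm{loc}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{Cores and singletons in local sum-of-norms clustering}
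\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the partition that local sum-of-norms clustering produces on a large sample from a separated mixture of radially decreasing densities, in every dimension $d\ge2$ and for almost every value of the fusion parameter. Each component yields at most one large cluster, which fills the whole component or a ball whose radius solves an explicit curvature equation. Almost all other datapoints are singletons. The large cluster appears discontinuously: in the stochastic ball model, the number of clusters drops from $N-o(N)$ to the number of balls at a single value of the parameter. The statement about singletons follows from a theorem that requires no symmetry.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Context and informal description of the results}

Consider datapoints $X_1,\dots,X_N\in\R^d$, with empirical measure $\mu_N$. Local sum-of-norms clustering computes the unique minimizer $u_N$ of
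\begin{equation}\label{e.JN}
u\mapsto\int|u(x)-x|^2\dd\mu_N(x)+\la\ga^{d+1}\iint \e^{-\ga|x-y|}|u(x)-u(y)|\dd\mu_N(x)\dd\mu_N(y)
\end{equation}
among maps from the dataset to $\R^d$. The \emph{clusters} are the level sets of $u_N$. This kind of convex relaxation goes back to \cite{PDSD,HJBV,LOL}. It is meant to be run over a range of values of $\la$, and the resulting family of partitions is called the clusterpath.

Dunlap and Mourrat \cite{DM22} introduced the scaling in \eqref{e.JN} and studied the limit in which $N$ and $\ga$ both diverge. For data supported on finitely many disjoint, effectively star-shaped sets, and for $\la$ large, they showed that $u_N$ approaches the centroids of these sets in mean square, however close the sets are. They also suggested that the PDE behind their proof should carry more information. Their theorem leaves open what the clusterpath is. A mean-square bound does not tell which of the values $u_N(X_n)$ are equal. The result also does not cover smaller values of $\la$, or distributions such as Gaussian mixtures, whose support does not reveal the clusters.

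We answer this question for mixtures of radial components in dimension $d\ge2$. A component has a \emph{core radius} $R(\la)$, given by a one-dimensional variational formula. For almost every $\la$, the datapoints inside the core are fused exactly, apart from a thin layer at its boundary, and all but $o(N)$ of the datapoints outside it are alone in their clusters. If the core is neither empty nor the whole component, then its boundary satisfies a prescribed mean curvature equation. Small spheres are too curved to satisfy it, so a core is never small. Thus, on the macroscopic level, the clusterpath shows no gradual merging of small groups into larger ones. For a planar Gaussian sample, almost all datapoints are singletons up to a critical value of $\la$, and immediately above it one cluster holds more than $47\%$ of them.

Most of what is known about the actual partition concerns constant weights. In that case a criterion of Chiquet, Gutierrez and Rigaill \cite{CGR} allows each cluster to be studied in isolation. Jiang, Vavasis and Zhai \cite{JVZ} used it to give sufficient conditions for fusing the central parts of Gaussian components, and pointed out that it has no analogue for unequal weights. Dunlap and Mourrat \cite{DM24} showed that nearby balls pass from one cluster to at least three, and expected that they in fact shatter into many pieces. Corollary~\ref{c.ball} below proves complete shattering for the local method. In dimension one, the population clusterpath for constant weights was found by Radchenko and Mukherjee \cite{RM}. For nonconstant weights, there are sufficient conditions for the recovery of a given partition or tree \cite{XXJ,CS,STY}, and mean-square bounds \cite{DM22,RX}. We know of no earlier result that identifies the limiting partition along the path for such weights and $d\ge2$.

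\subsection{Precise statements and proof strategy}

Throughout, $d\ge2$, the points $X_1,\dots,X_N$ are independent with a density $\rho_N$, the parameter $\la>0$ is fixed, and $\ga=\ga_N$ satisfies
\begin{equation}\label{e.gamma}
\ga\to\infty,\qquad N\ga^{-d}/\log N\to\infty .
\end{equation}
``With high probability'' means with probability tending to one as $N\to\infty$. We write $B_r(x)$ for open balls, $B_r=B_r(0)$, and $\hat x=x/|x|$.

\begin{defn}
Let $\Om$ be $\R^d$ or a bounded connected open set with Lipschitz boundary. Let $\rho$ be bounded, continuous and positive on $\overline\Om$, with $\int_\Om(1+|x|^2)\rho<\infty$. The pair $(\Om,\rho)$ is a \emph{component} of $(\rho_N)$ if $\rho_N\to\rho$ uniformly on bounded subsets of $\Om$ and, for some $\Delta>0$, we have $\rho_N(x)=0$ whenever $0<\dist(x,\Om)<\Delta$. It is \emph{radial} if $\Om=B_{\bar r}$ for some $\bar r\in(0,\infty]$ and $\rho$ is a nonincreasing $C^2$ function of $|x|$, which we also denote by $\rho$.
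\end{defn}

Set
\[
c_d:=\int_{\R^d}\e^{-|z|}|z_1|\dd z,\qquad \La:=\frac{c_d\la}{2},\qquad
\Phi(M):=\frac1{c_d}\int_{\R^d}\e^{-|z|}|Mz|\dd z\quad(M\in\R^{d\times d}).
\]
On a component, the limit of \eqref{e.JN} is the functional
\begin{equation}\label{e.J}
J(u):=\int_\Om|u-x|^2\rho+2\La\int_\Om\rho^2\,\Phi(Du),\qquad u\in \BV_\loc(\Om;\R^d).
\end{equation}
It has a unique minimizer $u_\la$, by lower semicontinuity and uniform convexity. In \cite{DM22} the limit is written with the Frobenius norm in place of $\Phi$. The two norms agree on matrices of rank one, but not in general: $\Phi(I)=\pi/2$ when $d=2$. The distinction is harmless for the recovery theorem of \cite{DM22}, but it matters here.

For a radial component, we put $m(r):=\rho(r)^2r^{d-1}$ and $\Psi(\alpha,\beta):=\Phi(\operatorname{diag}(\alpha,\beta,\dots,\beta))$.

\begin{defn}
A finite radius $r\in(0,\bar r]$ is \emph{$\la$-cohesive} if, for every Lipschitz function $g\ge0$ with $g(0)=0$,
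\begin{equation}\label{e.cohesive}
\frac1\La\int_0^r g(s)\rho(s)s^d\dd s+\one_{\{r<\bar r\}}\,m(r)g(r)\le\int_0^r m(s)\,\Psi\Big(g'(s),\frac{g(s)}s\Big)\dd s .
\end{equation}
The \emph{core radius} $R(\la)$ is the supremum of the $\la$-cohesive radii, or $0$ if there are none. We say that $\la$ is \emph{regular} if $R(\la)-R(\la')=O(\la-\la')$ as $\la'\uparrow\la$, and $\la$ is not the smallest value at which $R$ equals $\bar r$.
\end{defn}

The function $R$ is nondecreasing, and we will see that it is finite. Hence almost every $\la$ is regular. Here is our main result.

\begin{thm}\label{t.main}
For $\ell=1,\dots,L$, let $(\Om_\ell,\rho^{(\ell)})$ be a radial component of $(\rho_N(x_\ell+\cdot))$ with core radius $R_\ell=R_\ell(\la)$, and suppose that $\sum_\ell\int_{\Om_\ell}\rho^{(\ell)}=1$. Assume either that the centers $x_\ell$ are fixed and the sets $x_\ell+\overline\Om_\ell$ are disjoint, or that the centers depend on $N$ and their mutual distances tend to infinity. If $\la$ is regular for each component, then for every $\eps>0$ the following holds with high probability.
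\begin{enumerate}
\item For each $\ell$ with $R_\ell>\eps$, all datapoints in $B_{R_\ell-\eps}(x_\ell)$ belong to one cluster. These clusters are distinct.
\item All but at most $\eps N$ of the datapoints outside $\bigcup_\ell B_{R_\ell}(x_\ell)$ are singletons.
\end{enumerate}
In particular, the number of clusters divided by $N$ converges in probability to $1-\sum_\ell\int_{B_{R_\ell}}\rho^{(\ell)}$. Moreover, for every radial component and every $\la$ such that $0<R(\la)<\bar r$, the radius $R=R(\la)$ solves
\begin{equation}\label{e.curv}
-\rho'(R)-\frac{d-1}{2R}\,\rho(R)=\frac{R}{c_d\la}.
\end{equation}
\end{thm}

By \eqref{e.curv}, a core that is neither empty nor full must satisfy $-2R\rho'(R)>(d-1)\rho(R)$, which bounds $R$ from below independently of $\la$. Such a core also certifies a definite drop in the density, since \eqref{e.cohesive} with $g(s)=s$ gives $\rho(0)^2>d\,\rho(R)^2/\Phi(I)$. In the plane, this reads $\rho(0)>2\rho(R)/\sqrt\pi$.

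For the two standard test cases, there is only one exceptional value of $\la$.

\begin{cor}[Stochastic ball model]\label{c.ball}
Let the datapoints be uniform on $L$ unit balls with disjoint closures. There is $\la_{\mathrm c}\in(0,\infty)$, depending only on $d$ and $L$, such that, with high probability, $N-o(N)$ datapoints are singletons if $\la<\la_{\mathrm c}$, and the clusters are exactly the $L$ balls if $\la>\la_{\mathrm c}$.
\end{cor}

\begin{cor}[Gaussian components]\label{c.gauss}
Let $\bar r=\infty$ and let $\rho(r)$ be a multiple of $\e^{-r^2/2}$. There is $\la_{\mathrm b}\in(0,\infty)$ such that $R(\la)=0$ for $\la<\la_{\mathrm b}$, while for $\la>\la_{\mathrm b}$ the core radius is the larger of the two positive solutions of
\begin{equation}\label{e.gauss}
c_d\la\,\rho(R)\Big(1-\frac{d-1}{2R^2}\Big)=1 .
\end{equation}
Every $\la\ne\la_{\mathrm b}$ is regular.
\end{cor}

In Theorem~\ref{t.main}, the densities $\rho_N$ need not be symmetric, and both their convergence and the separation of the centers may be arbitrarily slow. By a diagonal argument, for each $\eps>0$ conclusions (1) and (2) therefore hold, with probability at least $1-\eps$ for large $N$, for every \emph{fixed} Gaussian mixture with the given components whose centers are far enough apart. The same is true for fixed densities that are uniformly close to a radial one. We do not obtain rates, and we do not prove the fusion statement for densities far from radial. The statement about singletons, on the other hand, has a general form. We write $\nabla u$ for the density of the absolutely continuous part of $Du$.

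\begin{thm}\label{t.dust}
Let $(\Om,\rho)$ be any component of $(\rho_N)$, let $\la>0$, and let $G\subseteq\Om$ be a bounded Borel set on which $\det\nabla u_\la\ne0$ almost everywhere. Then
\[
\lim_{\eta\to0}\limsup_{N\to\infty}\mathbf P\big[X_1\in G,\text{ and }u_N(X_n)=u_N(X_1)\text{ for some }n\ne1\text{ with }|X_n-X_1|\le\eta\big]=0 .
\]
\end{thm}

The convergence of $u_N$ to $u_\la$ in $L^2$ is a variant of the theorem of Garc\'ia Trillos and Slep\v cev \cite{GTS}. The difficulty is that it does not imply either conclusion of Theorem~\ref{t.main}: an injective map can be approximated by staircases, and a constant by injective maps.

To exclude staircases, we note that convergence of the energies fixes the \emph{directions} of the increments of $u_N$ at scale $\ga^{-1}$. When $d\ge2$ and $\nabla u_\la$ is invertible, these directions determine the increments, through an inequality of Korn type. We then subtract the optimality conditions of two points of a cluster, and find that the cluster would be far denser than the sample.

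To fuse the core, we suppose that $u_N$ is not constant there and divide by its oscillation. For scalar total variation, the stability of flat regions was proved by Chambolle, Duval, Peyr\'e and Poon \cite{CDPP}, using that each level set solves a geometric variational problem. This tool is not available for vector-valued maps. We replace it by the observation that $|u_N-y|^2$ is a subsolution of a scalar problem for each $y\in\R^d$. This bounds the growth of the rescaled limit near the boundary of the core. The bound is just strong enough to show that the limit is constant: the argument ends with the divergence of $\int_0\mathrm dt/(t\log(1/t))$.

\subsection{Outline of the paper}
Section~\ref{s.basic} contains the optimality conditions and the convergence of $u_N$. Theorem~\ref{t.dust} is proved in Section~\ref{s.dust}. In Section~\ref{s.radial} we solve the limiting problem for radial densities, and in Section~\ref{s.core} we show that the core is fused exactly. Section~\ref{s.proof} concludes.

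\section{Basic properties of the discrete problem}\label{s.basic}

Until Section~\ref{s.proof}, we fix a component $(\Om,\rho)$ and write $u=u_\la$. Constants $c,C\in(0,\infty)$ do not depend on $N$.

We first identify functions on the dataset with functions on $\Om$, by a binning argument as in \cite{MP}. By \eqref{e.gamma}, we can choose $\ell_N$ with $\ga\ell_N\to0$ and $N\ell_N^d/\log N\to\infty$. Partition $\Om$ into cells of diameter at most $\ell_N$ and volume at least $c\ell_N^d$, for instance the Voronoi cells of a maximal $\ell_N/2$-separated subset. By Chernoff's bound, with high probability every cell $Q$ in a given bounded set contains $(1+o(1))N\int_Q\rho$ datapoints, uniformly in $Q$. This therefore holds, on an event $\mathcal A_N$ of high probability, for all cells in a union of cells $\Om_N$, where $\Om_N=\Om$ if $\Om$ is bounded and $\Om_N$ slowly exhausts $\R^d$ otherwise. We also require on $\mathcal A_N$ that the datapoints be distinct. Splitting each cell into pieces of equal volume, one for each of its datapoints, we get a map $\pi_N$ from $\Om_N$ onto the datapoints in $\Om_N$ and a density $\tilde\rho_N$ such that
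\begin{equation}\label{e.lift}
|\pi_N(x)-x|\le\ell_N,\quad (\pi_N)_*(\tilde\rho_N\dd x)=\mu_N|_{\Om_N},\quad \tilde\rho_N\to\rho\text{ uniformly on bounded sets.}
\end{equation}
A function $v$ on the dataset is identified with $v\circ\pi_N$.

Unless stated otherwise, we argue deterministically along an arbitrary sequence of samples, the $N$-th of which lies in $\mathcal A_N$. A property that holds for large $N$ along every such sequence holds on all of $\mathcal A_N$ for large $N$.

Define a symmetric measure $W_N$, and for $\chi\ge0$ a seminorm $T_N^\chi$, by
\[
\mathrm dW_N:=c_d^{-1}\ga^{d+1}\e^{-\ga|x-y|}\dd\mu_N(x)\dd\mu_N(y),\qquad
T_N^\chi(v):=\iint(\chi(x)\wedge\chi(y))\,|v(y)-v(x)|\dd W_N .
\]
We write $T_N=T_N^1$, so that the second term of \eqref{e.JN} is $2\La T_N(u)$, and
\[
\nabla_zv(x):=\ga\big(v(x+z/\ga)-v(x)\big).
\]
By \eqref{e.lift}, the substitution $y=x+z/\ga$ turns $W_N$ into $(1+o(1))c_d^{-1}\ga\,\e^{-|z|}\rho(x)\rho(y)\dd x\dd z$ on bounded subsets of $\Om^2$. The $W_N$-mass of the pairs at distance more than a fixed $\delta>0$ tends to zero. A \emph{test function} is the restriction to $\Om$ of a function in $C^1_{\mathrm c}(\R^d)$, extended by zero outside $\Om$.

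\begin{lem}\label{l.basic}
Let $\chi\ge0$ be a test function.
\begin{enumerate}
\item If $v_N\to v$ weakly in $L^1_\loc(\Om)$, then $\liminf T_N^\chi(v_N)\ge\int_\Om\chi\rho^2\Phi(Dv)$, where $\Phi(Dv)=|Dv|$ for scalar $v$. If $v$ is a test function, then $T_N^\chi(v)$ converges to this integral.
\item Let $K\subseteq\Om$ be compact. If the $v_N$ vanish at all datapoints outside $K$ and $T_N(v_N)$ is bounded, then $(v_N)$ is precompact in $L^1$. For every set $E$ of datapoints in $K$,
\begin{equation}\label{e.iso}
\mu_N(E)\le C\big(\ga^{-1}+\mu_N(E)^{1/d}\big)T_N(\one_E).
\end{equation}
\item If $\Om$ is bounded and $\|v_N\|_{L^1(\Om)}+T_N^{\one_\Om}(v_N)$ is bounded, then $(v_N)$ is precompact in $L^1(\Om)$.
\end{enumerate}
\end{lem}

\begin{proof}
The first claim of (1) holds because $\nabla_zv_N\to Dv\,z$ as distributions on $\Om\times\R^d$, and the second follows by dominated convergence.

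For (2), the function $\tau(h):=\|v_N(\cdot+h)-v_N\|_{L^1(\R^d)}$ is subadditive, and its average over $B_{1/\ga}$ is at most $C\ga^{-1}T_N(v_N)$. For $|h|\le1/\ga$, we average $\tau(h)\le\tau(h')+\tau(h-h')$ over $h'\in B_{1/(2\ga)}(h/2)$. Using subadditivity again gives $\tau(h)\le C(|h|+\ga^{-1})T_N(v_N)$ for all $h$. Precompactness follows from the Kolmogorov--Riesz criterion. If $v_N$ is the indicator of a set of volume $V$, then the average of $\tau$ over the centered ball of volume $2V$ is at least $V$. This gives \eqref{e.iso}.

Part (3) is the compactness theorem of Ponce \cite[Theorem~1.2]{Po}. It states that, for $d\ge2$, a bounded sequence in $L^1(\Om)$ is precompact if $\iint_{\Om^2}|v_N(x)-v_N(y)|\,|x-y|^{-1}k_N(x-y)$ is bounded for some radial approximate identity $(k_N)$.
\end{proof}

Since $u_N$ is a minimizer, there are vectors $q_N(x,y)=-q_N(y,x)$ of norm at most one, equal to $\frac{u_N(y)-u_N(x)}{|u_N(y)-u_N(x)|}$ when $u_N(x)\ne u_N(y)$, such that at each datapoint $x$,
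\begin{equation}\label{e.KKT}
u_N(x)-x=\la\ga^{d+1}\int\e^{-\ga|x-y|}q_N(x,y)\dd\mu_N(y).
\end{equation}
Equivalently, for every $v$,
\begin{equation}\label{e.weak}
\La\iint q_N(x,y)\cdot(v(y)-v(x))\dd W_N=\int(x-u_N)\cdot v\dd\mu_N .
\end{equation}
Replacing $v$ by $\chi v$, for any $\chi\ge0$, and using antisymmetry, we obtain
\begin{multline}\label{e.local}
\La\iint(\chi(x)\wedge\chi(y))\,q_N(x,y)\cdot(v(y)-v(x))\dd W_N\\
=\int\chi\,(x-u_N)\cdot v\dd\mu_N+2\La\iint(\chi(x)-\chi(y))_+\,q_N(x,y)\cdot v(x)\dd W_N .
\end{multline}
This identity only involves the values of $v$ on $\{\chi>0\}$. Its last term is at most $\La\int\omega_\chi|v|\dd\mu_N$, where
\[
\omega_\chi(x):=2c_d^{-1}\ga^{d+1}\int\e^{-\ga|x-y|}(\chi(x)-\chi(y))_+\dd\mu_N(y).
\]
If $\chi$ is a test function, then $\omega_\chi\le C\operatorname{Lip}(\chi|_\Om)+o(1)$ uniformly on the dataset.

\begin{prop}\label{p.conv}
We have $u_N\to u$ in $L^2$ on bounded subsets of $\Om$, and the measures $|\nabla_zu_N|\dd x\dd z$ converge vaguely on $\Om\times\R^d$ to $|Du\,z|\dd z$. Every subsequence has a further subsequence along which $q_N(x,x+z/\ga)$ converges weakly-$*$ to a function $q(x,z)$ that is odd in $z$. The matrix field $\sigma(x):=c_d^{-1}\int\e^{-|z|}q(x,z)\otimes z\dd z$ satisfies
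\begin{equation}\label{e.sigma}
\sigma(x):M\le\Phi(M),\qquad \La\int_\Om\rho^2\,\sigma:\nabla\varphi=\int_\Om(x-u)\cdot\varphi\,\rho
\end{equation}
for all matrices $M$ and all test functions $\varphi$ with values in $\R^d$.
\end{prop}

\begin{proof}
The map $u$ can be approximated by test functions, both in $L^2(\rho)$ and in energy. For bounded $\Om$, this follows from strict approximation and Reshetnyak's continuity theorem \cite[Theorems~3.9 and~2.39]{AFP}. For $\Om=\R^d$, one first multiplies by a slowly varying cutoff.

Let $\varphi$ be a test function and $k\ge1$. If $\Om$ is bounded, let $\zeta=\one_\Om$. Otherwise, let $\zeta$ be a test function with $\one_{B_k}\le\zeta\le1$ and $|\nabla\zeta|\le1/k$. We use \eqref{e.local} with $\chi=\zeta^2$ and $v=u_N-\varphi$, together with $\omega_\chi\le2\zeta\omega_\zeta$ and
\[
2(x-u_N)\cdot(u_N-\varphi)=|\varphi-x|^2-|u_N-x|^2-|u_N-\varphi|^2 .
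\]
By Young's inequality and Lemma~\ref{l.basic}(1), we get
\begin{equation}\label{e.energy}
\int\chi|u_N-x|^2\dd\mu_N+2\La T_N^\chi(u_N)+\frac12\int\chi|u_N-\varphi|^2\dd\mu_N\le J(\varphi)+Ck^{-2}+o(1).
\end{equation}
Thus $(u_N)$ is bounded in $L^2$ on bounded sets. By lower semicontinuity, every weak limit $u'$ satisfies $J(u')\le J(\varphi)$ for all $\varphi$, so $u'=u$. Now let $N\to\infty$, then $k\to\infty$, and then $\varphi\to u$ in \eqref{e.energy}. The first two terms are asymptotically at least the corresponding terms of $J(u)$. Hence the third term vanishes, which gives strong convergence, and $\limsup_k\limsup_NT_N^\chi(u_N)\le\int\rho^2\Phi(Du)$.

Any vague limit $\nu$ of $|\nabla_zu_N|\dd x\dd z$ dominates $|Du\,z|\dd z$. By the last bound, the integral of $\e^{-|z|}\rho(x)^2$ against $\nu$ is no larger than its integral against $|Du\,z|\dd z$. The two measures are therefore equal.

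Finally, $q_N(x,x+z/\ga)$, extended by zero where undefined, is bounded by one. Its weak-$*$ limits are odd in $z$, because $q_N$ is antisymmetric and a shift of $x$ by $z/\ga$ does not affect them. The inequality in \eqref{e.sigma} follows from $|q|\le1$, and the identity is the limit of \eqref{e.weak}.
\end{proof}

\section{Shattering where the limit is nondegenerate}\label{s.dust}

In this section we prove Theorem~\ref{t.dust}. By \cite[Theorems~2.22 and~3.83]{AFP}, at almost every $x_0\in G$ the matrix $M:=\nabla u(x_0)$ is invertible and, as $\eta\to0$,
\begin{equation}\label{e.leb}
|Du-M\dd x|(B_\eta(x_0))=o(\eta^d),\qquad\int_{B_\eta(x_0)}|u-u(x_0)-M(x-x_0)|=o(\eta^{d+1}).
\end{equation}
We fix such a point and translate it to the origin. A nonnegative quantity is called \emph{negligible} if its $\limsup$ as $N\to\infty$ is $o(\eta^d)$, with a bound that does not depend on the sequence of samples.

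\begin{lem}\label{l.rigid}
For every $\delta\in(0,1/2)$, there are sets $A_N\subseteq B_\eta$ such that $|B_\eta\setminus A_N|$ is negligible and, for all $x,y\in A_N$,
\begin{gather}
\int_{|z|\le1/\delta}|\nabla_zu_N(x)-Mz|\dd z\le\delta,\label{e.good1}\\
u_N(x)=u_N(y)\quad\Longrightarrow\quad|x-y|\le\delta/\ga.\label{e.good2}
\end{gather}
\end{lem}

\begin{proof}
Let $K=1/\delta$ and $v(x):=M^{-1}(u_N(x)-u(0))-x$. In this proof, constants may depend on $\delta$ and $M$, but not on $\eta$. By \eqref{e.leb} and Proposition~\ref{p.conv}, $\eta^{-1}\|v\|_{L^1(B_{4\eta})}$ is negligible.

\emph{Step 1.} Write $\nabla_zv(x)=\alpha(x,z)z+E(x,z)$ with $E(x,z)\perp z$. We show that the norm of $E$ in $L^1(B_{4\eta}\times B_{2K})$ is negligible. Let $n(z)=Mz/|Mz|$, and let $\chi$ be a smooth function between the indicators of $B_{4\eta}\times B_{2K}$ and $B_{5\eta}\times B_{3K}$. By Proposition~\ref{p.conv},
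\[
\iint\chi\,(|\nabla_zu_N|-n\cdot\nabla_zu_N)\longrightarrow\iint\chi\,(|Du\,z|-n\cdot Du\,z)\le C|Du-M\dd x|(B_{5\eta})=o(\eta^d),
\]
while $\lim_N\iint\chi|\nabla_zu_N|=O(\eta^d)$. For any vector $p$ we have $\dist(p,\R n)^2\le2|p|(|p|-n\cdot p)$. Since $|E|\le C\dist(\nabla_zu_N,\R n)$, the claim follows from the Cauchy--Schwarz inequality.

\emph{Step 2.} We find a scalar function $\alpha(x)$ such that
\[
\mathcal E(x):=\int_{B_K}|\nabla_zv(x)-\alpha(x)z|\dd z
\]
has negligible norm in $L^1(B_{3\eta})$. We have $\nabla_zv(x)-\nabla_{z'}v(x)=\nabla_{z-z'}v(x+z'/\ga)$. Taking the exterior product with $z-z'$ gives, for $z,z'\in B_K$,
\[
|\alpha(x,z)-\alpha(x,z')|\,|z\wedge z'|\le 2K\big(|E(x,z)|+|E(x,z')|+|E(x+z'/\ga,z-z')|\big)=:D(x,z,z').
\]
If $z'$ and $z''$ lie within distance $1/10$ of the first and second basis vectors respectively, then $|z'\wedge z''|\ge c$ and $|z\wedge z'|+|z\wedge z''|\ge c|z|$. Hence
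\[
|z|\,|\alpha(x,z)-\alpha(x,z')|\le C\big(D(x,z,z')+D(x,z,z'')+D(x,z',z'')\big).
\]
Let $\alpha(x)$ be the average of $\alpha(x,z')$ over such $z'$. Integrating in $x,z,z',z''$ and using Step~1 proves the claim.

\emph{Step 3.} We control $v$ by a singular integral. Let $k$ be a smooth radial probability density supported in $B_1$, and $V(x):=\int v(x+z/\ga)k(z)\dd z$. Since $\ga(V-v)=\int\nabla_zv\,k\dd z$ and $\nabla V=-\int\nabla_zv\otimes\nabla k\dd z$, we have
\begin{equation}\label{e.V}
\ga|V-v|+|\nabla V-\alpha I|\le C\mathcal E .
\end{equation}
Let $U=\zeta V$, where $\zeta$ is smooth, equal to one on $B_{2\eta}$, supported in $B_{3\eta}$, and $|\nabla\zeta|\le C/\eta$. Write $\partial_jU_i=\beta\delta_{ij}+S_{ij}$ with $S$ trace-free. Then $\|S\|_{L^1}$ is negligible. Computing $\sum_i\partial_i\partial_jU_i$ in two ways gives $(d-1)\partial_j\beta=\sum_i\partial_iS_{ij}$, and therefore
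\[
\Delta U_i=\sum_j\partial_j\Big(S_{ij}+\frac{S_{ji}}{d-1}\Big).
\]
So $U=H*S$ for a kernel $H$ whose entries are linear combinations of first derivatives of the Newtonian potential. Let $g:=\mathcal MS+\sup_{r>0}|(\one_{\{|\cdot|>r\}}\nabla H)*S|$, where $\mathcal M$ is the Hardy--Littlewood maximal operator. Both operators are of weak type $(1,1)$ \cite[Chapters~I and~II]{St}, that is, $|\{g>t\}|\le Ct^{-1}\|S\|_{L^1}$. Moreover,
\begin{equation}\label{e.lusin}
|\nabla U(x)|\le Cg(x),\qquad|U(x)-U(y)|\le C|x-y|(g(x)+g(y)).
\end{equation}
The first bound follows from the principal value formula for $\nabla U$. The second is an estimate of the kind used in \cite{BC}. To check it, split the convolution at distance $r=2|x-y|$ from $x$. The inner part contributes at most $Cr(\mathcal MS(x)+\mathcal MS(y))$. In the outer part, use $H(y-w)-H(x-w)=\nabla H(x-w)(y-x)+O(r^2|x-w|^{-d-1})$.

\emph{Step 4.} Let $A_N:=\{x\in B_\eta:g(x)+\mathcal E(x)\le t\}$. For each fixed $t>0$, the volume of $B_\eta\setminus A_N$ is negligible. For $x,y\in A_N$, \eqref{e.V} and \eqref{e.lusin} give $|\alpha(x)|\le Ct$ and $|v(x)-v(y)|\le Ct(|x-y|+\ga^{-1})$. If $u_N(x)=u_N(y)$, then $|v(x)-v(y)|=|x-y|$. Thus \eqref{e.good1} and \eqref{e.good2} hold if $t$ is small enough.
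\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.dust}]
In this proof, constants do not depend on $\delta$ or $\eta$. Call a datapoint \emph{good} if it lies in $\pi_N(A_N)$, and \emph{bad} if it lies in $B_{3\eta/4}$ and is not good. The $\mu_N$-mass of the bad points is negligible.

\emph{Step 1.} We show that, for $\delta$ small and $N$ large, any two good points $X,X'$ of a cluster $\mathcal C$ satisfy
\begin{equation}\label{e.tight}
\ga|X'-X|\le\min\Big(2\delta,\ C\ga^d\int_{\mathcal C}\e^{-\ga|X-y|}\dd\mu_N(y)\Big).
\end{equation}
Let $h=\ga(X'-X)$. The bound $|h|\le2\delta$ follows from \eqref{e.good2} and \eqref{e.lift}. For $y\notin\mathcal C$ we have $q_N(X,y)=q_N(X',y)$. Subtracting the equations \eqref{e.KKT} at $X$ and $X'$, we see that
\[
Z:=\ga^d\int_{\mathcal C^c}\big(\e^{-\ga|X'-y|}-\e^{-\ga|X-y|}\big)q_N(X,y)\dd\mu_N(y)
\]
satisfies
\begin{equation}\label{e.Z}
|Z|\le\frac{|h|}{\la\ga^2}+C\ga^d\int_{\mathcal C}\e^{-\ga|X-y|}\dd\mu_N(y).
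\end{equation}
Datapoints at a fixed positive distance from $X$ contribute $o(1)|h|$ to $Z$. For the others, write $X=\pi_N(x)$ with $x\in A_N$, and $y=\pi_N(x+z/\ga)$. The difference of exponentials is
\[
\e^{-|z|}\hat z\cdot h+O\big(\delta|h|\e^{-|z|}(1+|z|^{-1})\big).
\]
The vector $\one_{\mathcal C^c}(y)q_N(X,y)$ is the direction of $\nabla_zu_N(x)$, understood as zero if that vector vanishes. It differs from $Mz/|Mz|$ by at most $2\min(1,|\nabla_zu_N(x)-Mz|/|Mz|)$. Using \eqref{e.good1} for $\sqrt\delta\le|z|\le1/\delta$, we obtain
\[
Z=\rho(x)\,M\Big(\int\e^{-|z|}\frac{z\otimes z}{|Mz|\,|z|}\dd z\Big)h+O(\sqrt\delta\,|h|).
\]
The matrix in parentheses is positive definite, so $|Z|\ge c|h|$ for small $\delta$. With \eqref{e.Z}, this proves \eqref{e.tight}.

\emph{Step 2.} We count the datapoints of $B_{\eta/2}$ that share their cluster with another datapoint within distance $\eta/4$. It suffices to count the good ones. For a cluster $\mathcal C$, let $k$ and $b$ be its numbers of good and bad points. The good points of all clusters with $k\le b+\e^{-\ga\eta/4}|\mathcal C|$ have negligible total mass, as we see by summing this inequality. Let $X\in B_{\eta/2}$ be a good point of any other cluster. If $k=1$, then $b=0$, and $X$ is the only point of $\mathcal C$ in $B_{3\eta/4}$. If $k\ge2$, then the integral in \eqref{e.tight} is at most $2k/N$. In that case there are at least $k-1$ other datapoints within distance
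\[
r_k:=\ga^{-1}\min(2\delta,Ck\ga^d/N)
\]
of $X$. Since $Nr_k^d\le C\delta^{d-1}k$, the probability that this happens to $X_1$ for some $k\ge2$, given $X_1\in B_{\eta/2}$, is at most
\[
\sum_{k\ge2}\frac{(C\delta^{d-1}k)^{k-1}}{(k-1)!}\le C\delta^{d-1}.
\]
As $\delta$ is arbitrary, we have shown that
\[
\limsup_{N\to\infty}\mathbf P\big[X_1\in B_{\eta/2}(x_0)\text{ shares its cluster with a datapoint within distance }\eta/4\big]=o(\eta^d).
\]

\emph{Step 3.} Let $\eps>0$. By the Vitali covering theorem, we can cover $G$, up to a set of volume $\eps$, by finitely many disjoint balls $B_{\eta_i/2}(x_i)$ with $\eta_i\le1$, for each of which the last $\limsup$ is at most $\eps\eta_i^d$. For $\eta\le\min_i\eta_i/4$, the $\limsup$ in the theorem is then at most $C\eps$.
\end{proof}

\section{Properties of the limiting functional for radial densities}\label{s.radial}

From now on the component is radial. For $v(x)=g(|x|)\hat x$, we have
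\[
\int_{B_r}\rho^2\Phi(Dv)=|\partial B_1|\int_0^r m\,\Psi(Dg,g/s),\qquad
\Psi(\alpha,\beta)=\frac1{c_d}\int\e^{-|z|}\sqrt{\alpha^2z_1^2+\beta^2|z'|^2}\dd z,
\]
where $z=(z_1,z')$. The origin does not contribute, since $d\ge2$. By cutting off near zero and mollifying, \eqref{e.cohesive} extends to every $g\ge0$ of locally bounded variation for which its right side is finite, with $g(r)$ read as the left limit.

The norm $\Psi$ is $C^1$ away from the origin. Its two partial derivatives have the signs of $\alpha$ and $\beta$ respectively. We have $\Psi(1,0)=1$ and $b_0:=\Psi(0,1)\ge1$. Integrating the bound $\sqrt{z_1^2+\beta^2|z'|^2}-|z_1|\le\min(\beta|z'|,\beta^2|z'|^2/|z_1|)$ gives
\begin{equation}\label{e.Psi}
\Psi(1,\pm\beta)\le1+C\beta^2\log(1/\beta)\qquad(0<\beta\le1/2).
\end{equation}
We also set
\[
P(r):=m(r)+\frac1\La\int_0^r\rho(s)s^d\dd s,
\]
and note that \eqref{e.curv} is the equation $P'(R)=0$.

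\begin{prop}\label{p.radial}
The radius $R=R(\la)$ is finite, and it is $\la$-cohesive if it is positive. We have $u(x)=f(|x|)\hat x$, where $f$ is nondecreasing, $f\le\bar r$, $f=0$ on $(0,R)$, and $f,f'>0$ almost everywhere on $(R,\bar r)$. If $0<R<\bar r$, then $P'(R)=0$, and every field $\sigma$ satisfying \eqref{e.sigma} obeys, for almost every small $t>0$,
\begin{equation}\label{e.traction}
\int_{\partial B_{R-t}}|\sigma\hat x-\hat x|^2\le Ct^2\log(1/t).
\end{equation}
\end{prop}

\begin{proof}
By uniqueness, $u$ commutes with the orthogonal group, so $u=f(|x|)\hat x$. Replacing $f$ by $|f|\wedge\bar r$ does not increase $J$, so $0\le f\le\bar r$.

\emph{Step 1.} We derive the optimality conditions. Let $\sigma$ satisfy \eqref{e.sigma}; such a field exists by Proposition~\ref{p.conv}. Let $a(r)$ and $b(r)$ be the averages over $\partial B_r$ of $\hat x\cdot\sigma\hat x$ and $\operatorname{tr}\sigma-\hat x\cdot\sigma\hat x$. Then
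\begin{equation}\label{e.ab}
a\alpha+b\beta\le\Psi(\alpha,\beta)\qquad\text{for all }\alpha,\beta,
\end{equation}
so $|a|\le1$ and $|b|\le b_0$. Radial test functions in \eqref{e.sigma} show that $F:=ma$ is locally absolutely continuous, with
\begin{equation}\label{e.F}
F'=mb/r+\La^{-1}(f-r)\rho\,r^{d-1}.
\end{equation}
Moreover, $F$ tends to zero at both ends of $(0,\bar r)$. At a finite $\bar r$, this is because test functions need not vanish there. At $0$ and $\infty$, it follows from $|F|\le m$.

Differentiating $J((1+t)u)$ at $t=0$, and then integrating by parts with \eqref{e.F}, we find
\[
\int m\,\Psi(Df,f/r)=\frac1\La\int(r-f)f\rho\,r^{d-1}=\int m\,(a\,Df+bf/r).
\]
The boundary terms $Ff$ vanish along suitable sequences, since $mf/r$ and $mf$ are integrable and $f\le\bar r$. By \eqref{e.ab}, it follows that
\begin{equation}\label{e.slack}
a\,Df+bf/r=\Psi(Df,f/r)\quad\text{as measures.}
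\end{equation}
In particular, $(a,b)=\nabla\Psi(f',f/r)$ almost everywhere on $\{f>0\}$. Also $Df\ge0$ on $\{a\ge0\}$ and $Df\le0$ on $\{a\le0\}$.

\emph{Step 2.} We show that $f$ is nondecreasing. It suffices to show that $f$ vanishes on each connected component $(r_1,r_2)$ of $\{F<0\}$. On such an interval $f$ is nonincreasing, so otherwise $f(r_1+)>0$. If $r_1=0$, then $b\ge0$ and $f>r$ near zero, so $F'>0$ there, a contradiction. If $r_1>0$, consider
\[
h(r):=\La b_0\rho(r)/r+f(r)-r .
\]
This function decreases on $(r_1,r_2)$, and $\La F'\le\rho\,r^{d-1}h$. Since $F$ returns to zero at $r_2$, we must have $h(r_1+)>0$. As $r\downarrow r_1$ we have $a\to0$, and so $b\to b_0$, because $(a,b)=\nabla\Psi(f',f/r)$ with $f>0$. Thus $F'>0$ just to the right of $r_1$, again a contradiction.

Let $R_0\in[0,\bar r]$ be such that $f=0$ on $(0,R_0)$ and $f>0$ on $(R_0,\bar r)$. Almost everywhere on the set $\{r>R_0:f'(r)=0\}$ we have $(a,b)=(0,b_0)$. A derivative vanishes almost everywhere on a level set, so almost everywhere on this set we successively get $F'=0$, $h=0$ and $h'=0$. But $h'\le f'-1$. Hence $f'>0$ almost everywhere on $(R_0,\bar r)$.

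If $R_0$ were infinite, then \eqref{e.F} would give $F'\le-\rho\,r^d/(2\La)$ for large $r$. Then $0<F\le m$, and so $(\sqrt F)'\le-1/(4\La)$ for all large $r$, which is impossible.

\emph{Step 3.} Suppose that $0<R_0<\bar r$. We show that $a(R_0)=1$ and $P'(R_0)=0$. If $a\le1-\delta$ near $R_0$, then \eqref{e.slack} gives $\delta\,Df\le b_0f/r$ there. By Gronwall's lemma $f$ would vanish beyond $R_0$. So $a(R_0)=1$. The function $Y:=m(1-a)\ge0$ thus vanishes at $R_0$, and
\begin{equation}\label{e.Y}
Y'=P'-mb/r-\La^{-1}f\rho\,r^{d-1}.
\end{equation}
By \eqref{e.ab} and \eqref{e.Psi}, for $0<\beta\le1/2$,
\begin{equation}\label{e.b}
|b|\le(1-a)/\beta+C\beta\log(1/\beta).
\end{equation}
Hence $b\to0$ as $r\to R_0$. The left derivative of $Y$ at $R_0$ is therefore $P'(R_0)$, and the right derivative is at most $P'(R_0)$. As $R_0$ minimizes $Y$, we get $P'(R_0)=0$.

\emph{Step 4.} We show that $R_0=R$. If $R_0>0$, we multiply \eqref{e.F} by $g$ and integrate over $(0,R_0)$. Since $F(R_0)=\one_{\{R_0<\bar r\}}m(R_0)$, \eqref{e.ab} shows that $R_0$ is $\la$-cohesive. Conversely, let $r$ be $\la$-cohesive. By \eqref{e.cohesive} with $g=f$, setting $u$ to zero on $B_r$ decreases $J$ by at least $\int_{B_r}|u|^2\rho$. Thus $r\le R_0$.

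\emph{Step 5.} We prove \eqref{e.traction}. Let $y(t):=\sup_{[R-t,R]}Y$. Since $P$ is $C^2$ and $P'(R)=0$, \eqref{e.Y} and \eqref{e.b} give
\[
y(t)\le C_1t^2+C_1t\big(y(t)/\beta+\beta\log(1/\beta)\big).
\]
Choosing $\beta=2C_1t$ yields $y(t)\le Ct^2\log(1/t)$. Matrices of rank one in \eqref{e.sigma} show that $|\sigma\hat x|\le1$. Hence $|\sigma\hat x-\hat x|^2\le2(1-\hat x\cdot\sigma\hat x)$, whose spherical average is $2Y/m$.
\end{proof}

\section{Exact fusion of the core}\label{s.core}

The goal of this section is the following result.

\begin{prop}\label{p.core}
Let $\la$ be regular and $r<R=R(\la)$. For large $N$, the map $u_N$ is constant on the datapoints in $B_r$. If $R=\bar r$, then it is constant on all datapoints in $\Om$.
\end{prop}

The main case is $0<R<\bar r$, which we assume in the next two lemmas. Let $\la'<\la$ be close to $\la$, and put $\La'=c_d\la'/2$ and $R'=R(\la')$. By regularity $R'>0$. Also $R'<R$, because \eqref{e.curv} determines $\la$ from the radius. Using \eqref{e.curv} at $\la'$ and regularity, we get
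\[
P'(R')=(1/\La-1/\La')\rho(R')R'^d\le-c(R-R').
\]
Letting $\la'\uparrow\la$ shows that $P''(R)>0$. We can therefore fix $\la'$ such that
\begin{equation}\label{e.stable}
P'(r)\le-c(R-r)\qquad\text{for }r\in[R',R].
\end{equation}
Define $\theta(r):=1-(P(r)-P(R))/m(r)$ on $[R',R]$, and $\theta(r):=\theta(R')$ for $r<R'$. Then
\begin{equation}\label{e.theta}
0<1-\theta(r)\le C(R-r)^2\qquad(r<R).
\end{equation}
Since $(R-R')^2=O((\la-\la')^2)$, we may also assume that $\theta\ge\La'/\La$.

Our first lemma says that the cohesion of the core has some slack in the interior.

\begin{lem}\label{l.slack}
For every $v\in\BV_\loc(B_R;\R^d)$ and almost every $r\in(R',R)$,
\[
\frac1\La\int_{B_r}x\cdot v\,\rho+\theta(r)\int_{\partial B_r}\rho^2\,v\cdot\hat x\le\int_{B_r}\theta(|x|)\rho^2\,\Phi(Dv).
\]
\end{lem}

\begin{proof}
Averaging $O^{-1}v(O\,\cdot)$ over orthogonal matrices $O$ preserves the left side and does not increase the right side. So we may take $v=g(|x|)\hat x$ and, replacing $g$ by $|g|$, assume that $g\ge0$. The radius $R'$ is $\la'$-cohesive. Multiplying \eqref{e.cohesive} by $\theta(R')\ge\La'/\La$ gives
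\[
\frac1\La\int_0^{R'}g\rho s^d+(\theta mg)(R'-)\le\int_{(0,R')}\theta m\,\Psi(Dg,g/s).
\]
On $[R',r)$ we have $(\theta m)'=-\La^{-1}\rho s^d$ and $\Psi(Dg,g/s)\ge Dg$, so
\[
\frac1\La\int_{R'}^rg\rho s^d+(\theta mg)(r-)-(\theta mg)(R'-)\le\int_{[R',r)}\theta m\,\Psi(Dg,g/s).
\]
Adding the two inequalities completes the proof.
\end{proof}

Let $y_N$ be the $\mu_N$-average of $u_N$ over $B_{R'}$. By Propositions~\ref{p.conv} and~\ref{p.radial}, $y_N\to0$. The next estimate has no additive error term, so it remains useful however small the oscillation of $u_N$ is.

\begin{lem}\label{l.barrier}
There is $C<\infty$ such that, for every $r<R$ and all $N$ large enough depending on $r$,
\[
\int_{B_r}(R-|x|)\,|u_N-y_N|^2\dd\mu_N\le C\int_{B_{R'}}|u_N-y_N|^2\dd\mu_N .
\]
\end{lem}

\begin{proof}
Let $\xi$ be a smooth vector field, compactly supported in $\Om\setminus\{0\}$, with $|\xi|\le1$ and $\xi=\hat x$ for $R'\le|x|\le R$. For $\kappa>0$, define on $B_R$ the bounded function
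\[
\psi:=-\La\rho^{-1}\operatorname{div}(\rho^2\xi)-|x|-\kappa(R-|x|).
\]
For $s=|x|\ge R'$, the first two terms add up to $-\La P'(s)/(\rho s^{d-1})$. By \eqref{e.stable}, we can fix $\kappa$ so that $\psi\ge\kappa(R-|x|)$ there. Let $S=S_N$ minimize
\[
Q_N(S):=\La T_N(\one_S)+\int_S(|x-y_N|+\psi)\dd\mu_N
\]
among sets of datapoints in $B_R$. It suffices to prove that
\begin{equation}\label{e.sub}
\int_S\psi\,|u_N-y_N|^2\dd\mu_N\le0,
\end{equation}
and that, for each $r<R$, the set $S$ contains all datapoints of $B_r$ when $N$ is large.

\emph{Step 1.} We prove \eqref{e.sub}. For $p,p'\in\R^d$,
\[
(|p|p-|p'|p')\cdot(p-p')=\frac{|p|+|p'|}2\big(|p-p'|^2+(|p|-|p'|)^2\big)\ge|p-p'|\,\big||p|^2-|p'|^2\big| .
\]
With $w=u_N-y_N$ and $g=|w|^2$, it follows that
\begin{equation}\label{e.square}
q_N(x,y)\cdot\big((|w|w)(y)-(|w|w)(x)\big)\ge|g(y)-g(x)| .
\end{equation}
We also have
\begin{equation}\label{e.force}
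(x-u_N)\cdot w\le(x-y_N)\cdot w .
\end{equation}
Thus \eqref{e.local} with $\chi=\one_S$ and $v=|w|w$ gives
\begin{equation}\label{e.up}
\La\iint_{S\times S}|g(y)-g(x)|\dd W_N-2\La\iint_{S\times S^c}g(x)\dd W_N\le\int_S|x-y_N|\,g\dd\mu_N .
\end{equation}
On the other hand, for $E\subseteq S$ the inequality $Q_N(S\setminus E)\ge Q_N(S)$ reads
\[
2\La W_N(E\times(S\setminus E))-2\La W_N(E\times S^c)\ge\int_E(|x-y_N|+\psi)\dd\mu_N .
\]
Take $E=S\cap\{g>t\}$ and integrate over $t>0$. This shows that the left side of \eqref{e.up} is at least $\int_S(|x-y_N|+\psi)g\dd\mu_N$, and \eqref{e.sub} follows.

\emph{Step 2.} We show that $\mu_N(B_R\setminus S)\to0$. Let $\varsigma$ be a subsequential weak limit of $\one_S$, so that $0\le\varsigma\le\one_{B_R}$. By Lemma~\ref{l.basic}(1) and the bound $\int\rho^2|D\varsigma|\ge\int\varsigma\operatorname{div}(\rho^2\xi)$, along this subsequence
\[
\liminf Q_N(S)\ge-\kappa\int_{B_R}\varsigma\,(R-|x|)\rho .
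\]
The set of all datapoints in $B_R$ is a competitor. Its preimage under $\pi_N$ differs from $B_R$ by a set of volume $O(\ell_N)=o(1/\ga)$, so $T_N(\one_{B_R})\to\int_{\partial B_R}\rho^2=\int_{B_R}\operatorname{div}(\rho^2\xi)$. The value of $Q_N$ at this competitor thus tends to $-\kappa\int_{B_R}(R-|x|)\rho$. This forces $\varsigma=1$ on $B_R$.

\emph{Step 3.} We remove the remaining holes by a density estimate in the manner of De Giorgi. Let $H_r$ be the set of datapoints in $B_r\setminus S$, and $n(r)=\mu_N(H_r)$, for $r\le R$. Comparing $S$ with $S\cup H_r$ gives $W_N(H_r\times S)\le W_N(H_r\times B_r^c)+Cn(r)$. Hence
\[
T_N(\one_{H_r})\le4W_N(H_r\times B_r^c)+Cn(r).
\]
For $s\le R$ and $\delta\le1\wedge s$, we have
\[
\int_{s-\delta}^sW_N(H_r\times B_r^c)\dd r\le\iint\one_{H_s}(x)\,|x-y|\dd W_N\le Cn(s).
\]
Averaging \eqref{e.iso} over $r\in[s-\delta,s]$, we obtain
\[
n(s-\delta)\le C_2\,\delta^{-1}\big(\ga^{-1}+n(s)^{1/d}\big)n(s).
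\]
We iterate from $s=R$, with steps $\delta_j=2C_2(\ga^{-1}+(2^{-j}n(R))^{1/d})$ for $0\le j\le(d+1)\log_2\ga$. Each step at least halves $n$. The sum of the steps is $O(\ga^{-1}\log\ga+n(R)^{1/d})$, which is $o(1)$ by Step~2. Hence $n(R-o(1))\le\ga^{-d-1}$.

Now fix $r<R$, and suppose that $x\in H_r$. For large $N$, we have $\int_{S^c}\e^{-\ga|x-y|}\dd\mu_N(y)\le2\ga^{-d-1}$, whereas the integral over all datapoints is at least $c\ga^{-d}$. Therefore $N(Q_N(S\cup\{x\})-Q_N(S))\le C-c\ga<0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.core}]
Assume first that $0<R<\bar r$, and let $\eps_N^2:=\int_{B_{R'}}|u_N-y_N|^2\dd\mu_N$. By Lemma~\ref{l.barrier}, it suffices to show that $\eps_N=0$ for large $N$. Suppose not. We pass to a subsequence along which $\eps_N>0$ and $q_N$ converges as in Proposition~\ref{p.conv}, and set $v_N:=(u_N-y_N)/\eps_N$.

\emph{Step 1.} We extract a nonconstant limit. Let $\chi\ge0$ be a test function compactly supported in $B_R$. We use \eqref{e.local} with $v_N$ and with $|v_N|v_N$. By \eqref{e.square}, \eqref{e.force} and Lemma~\ref{l.barrier}, both $T_N^\chi(v_N)$ and $T_N^\chi(|v_N|^2)$ are bounded. For any function $w$ we have $T_N(\chi w)\le T_N^\chi(w)+\int\omega_\chi|w|\dd\mu_N$. By Lemma~\ref{l.basic}(2), along a further subsequence $v_N\to v$ and $|v_N|^2\to|v|^2$ in $L^1_\loc(B_R)$, with $v\in\BV_\loc(B_R;\R^d)$. We have $\int_{B_{R'}}v\rho=0$ and $\int_{B_{R'}}|v|^2\rho=1$, so $v$ is not constant. Lemma~\ref{l.barrier} also gives
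\begin{equation}\label{e.growth}
\int_0^Rt\,\|v\|^2_{L^2(\partial B_{R-t})}\dd t<\infty .
\end{equation}

\emph{Step 2.} We pass to the limit in \eqref{e.local} with $v=v_N$. The left side is $\La T_N^\chi(v_N)$. Since $v_N$ converges strongly and $q$ is odd in $z$, the last term converges to
\[
\frac{2\La}{c_d}\iint\e^{-|z|}\rho^2\,(-\nabla\chi\cdot z)_+\,q(x,z)\cdot v(x)\dd z\dd x=-\La\int\rho^2\,v\cdot\sigma\nabla\chi .
\]
Using \eqref{e.force} and Lemma~\ref{l.basic}(1), and letting $\chi$ approach $\one_{B_r}$ through radial functions, we get for almost every $r<R$
\[
\int_{B_r}\rho^2\Phi(Dv)\le\frac1\La\int_{B_r}x\cdot v\,\rho+\int_{\partial B_r}\rho^2\,v\cdot\sigma\hat x .
\]

\emph{Step 3.} We combine this with Lemma~\ref{l.slack}, \eqref{e.traction} and \eqref{e.theta}. For almost every small $t>0$,
\[
\int_{B_{R-t}}(1-\theta)\rho^2\Phi(Dv)\le\int_{\partial B_{R-t}}\rho^2\,v\cdot(\sigma\hat x-\theta\hat x)\le Ct\sqrt{\log(1/t)}\;\|v\|_{L^2(\partial B_{R-t})}.
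\]
Since $v$ is not constant and $\theta<1$, the left side stays bounded away from zero as $t\downarrow0$. Hence $t\|v\|^2_{L^2(\partial B_{R-t})}\ge c/(t\log(1/t))$, which contradicts \eqref{e.growth}.

It remains to treat the case $R=\bar r$. Then $\Om$ is bounded, and by regularity $\bar r$ is $\la'$-cohesive for some $\la'<\la$. Averaging over rotations as in Lemma~\ref{l.slack} gives $\int_\Om x\cdot v\,\rho\le\La'\int_\Om\rho^2\Phi(Dv)$ for all $v\in\BV(\Om;\R^d)$. Suppose that $u_N$ is not constant on $\Om$ along a subsequence. Subtract its $\mu_N$-average over $\Om$ and normalize in $L^1(\mu_N|_\Om)$ to obtain $v_N$. We use \eqref{e.local} with $\chi=\one_\Om$, for which $\omega_\chi\to0$. By \eqref{e.force} and Lemma~\ref{l.basic}(1) and~(3), a subsequence of $(v_N)$ converges in $L^1(\Om)$ to a nonconstant $v$ with $\La\int_\Om\rho^2\Phi(Dv)\le\int_\Om x\cdot v\,\rho$. This is impossible, since $\La'<\La$.
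\end{proof}

\section{Proof of Theorem~\ref{t.main} and its corollaries}\label{s.proof}

\begin{proof}[Proof of Theorem~\ref{t.main}]
Equation \eqref{e.curv} is part of Proposition~\ref{p.radial}. The problem is invariant under translations, so the preceding sections apply to each component. Proposition~\ref{p.core} gives the fusion in (1). By Proposition~\ref{p.conv}, the value of $u_N$ on the $\ell$-th core is $x_\ell+o(1)$, so these clusters are distinct.

For (2), let $\delta>0$. Choose bounded balls $D_\ell\subseteq x_\ell+\Om_\ell$ and closed annuli $G_\ell\subseteq D_\ell\setminus\overline{B_{R_\ell}(x_\ell)}$, possibly empty, all centered at $x_\ell$ and with positive radii independent of $N$. We choose them so that, for large $N$, a datapoint lies outside $\bigcup_\ell D_\ell$, or outside all the cores and annuli, with probability at most $\delta$. On $D_\ell$, let $\bar u(x):=x_\ell+u^{(\ell)}(x-x_\ell)$, where $u^{(\ell)}$ is the minimizer of \eqref{e.J} for the $\ell$-th component.

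By Proposition~\ref{p.radial}, $\det\nabla\bar u=f'(f/r)^{d-1}>0$ almost everywhere on $G_\ell$. Call a datapoint of $\bigcup_\ell G_\ell$ \emph{isolated} if no other point of its cluster lies within distance $\eta$. By Theorem~\ref{t.dust}, we can choose $\eta$ so that, for large $N$, the expected number of datapoints in $\bigcup_\ell G_\ell$ that are not isolated is at most $\delta N$.

Each radial profile $f$ is strictly increasing outside the core, and the sets $\bar u(D_\ell)$ stay a positive distance apart. So there is $\tau>0$ such that $|\bar u(x)-\bar u(y)|>2\tau$ whenever $x\in\bigcup_\ell G_\ell$, $y\in\bigcup_\ell D_\ell$ and $|x-y|\ge\eta$. Call a datapoint \emph{accurate} if it lies in $\bigcup_\ell D_\ell$ and satisfies $|u_N-\bar u|\le\tau$. Since $\bar u$ is continuous almost everywhere, Proposition~\ref{p.conv} shows that the expected number of inaccurate datapoints is at most $(\delta+o(1))N$.

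If a datapoint is isolated and accurate, then all other points of its cluster are inaccurate. The number of such datapoints that are not singletons is therefore at most the number of inaccurate ones. Altogether, the expected number of datapoints outside the cores that are not singletons is at most $(4\delta+o(1))N$. As $\delta$ is arbitrary, (2) follows from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.ball}]
For constant $\rho$, equation \eqref{e.curv} has no solution, so $R(\la)\in\{0,1\}$. The radius $1$ is $\la$-cohesive exactly when $\la\ge\la_{\mathrm c}$, where
\[
\la_{\mathrm c}:=\frac{2L|B_1|}{c_d}\,\sup_{g}\frac{\int_0^1g(s)s^d\dd s}{\int_0^1\Psi(g'(s),g(s)/s)\,s^{d-1}\dd s},
\]
and $g$ ranges over the nonzero functions allowed in \eqref{e.cohesive}. The supremum lies in $(0,1]$, because $\Psi(\alpha,\beta)\ge|\beta|$. Thus every $\la\neq\la_{\mathrm c}$ is regular. We conclude by Theorem~\ref{t.main} and the last sentence of Proposition~\ref{p.core}.
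\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.gauss}]
Let $\la_{\mathrm b}:=\inf\{\la:R(\la)>0\}$. To see that it is finite, let $r=d+2$ and $a(s)=s^2/r^2$. On $[0,r]$ we have $\Psi(\alpha,\beta)\ge a\alpha+(1-a)\beta$, and
\[
\frac{m(1-a)}s-(ma)'=\frac ms\Big(1-\frac{(d+2)s^2-2s^4}{r^2}\Big)\ge\frac{7m}{8s}.
\]
An integration by parts shows that $r$ is $\la$-cohesive once $7\La\rho(r)\ge8r^2$.

For a Gaussian, \eqref{e.curv} becomes \eqref{e.gauss}, that is, $H(R)=1/(c_d\la)$ with $H(R):=\rho(R)(1-\frac{d-1}{2R^2})$. Since $H$ is bounded above, $\la_{\mathrm b}>0$. Where $H$ is positive, $\log H$ is a strictly concave function of $R^2$. It is maximal at the radius $R_*$ given by $2R_*^4=(d-1)(R_*^2+2)$. If $\la_{\mathrm b}<\la'<\la$, then $R(\la')\le R(\la)$ and $H(R(\la'))>H(R(\la))$, which forces $R(\la)>R_*$. So $R(\la)$ is the larger solution of \eqref{e.gauss}. It depends smoothly on $\la>\la_{\mathrm b}$, which proves regularity.
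\end{proof}

For $d=2$ we have $R_*^2=(1+\sqrt{17})/4$. A nonempty Gaussian core therefore carries at least the fraction $1-\e^{-R_*^2/2}>0.47$ of its component, as stated in the introduction.

\begin{thebibliography}{99}
\bibitem{AFP} L.~Ambrosio, N.~Fusco, and D.~Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.
\bibitem{BC} F.~Bouchut and G.~Crippa. Lagrangian flows for vector fields with gradient given by a singular integral. \emph{J. Hyperbolic Differ. Equ.} 10, 2013.
\bibitem{CDPP} A.~Chambolle, V.~Duval, G.~Peyr\'e, and C.~Poon. Geometric properties of solutions to the total variation denoising problem. \emph{Inverse Problems} 33, 2017. arXiv:1602.00087.
\bibitem{CS} E.~C. Chi and S.~Steinerberger. Recovering trees with convex clustering. \emph{SIAM J. Math. Data Sci.} 1, 2019. arXiv:1806.11096.
\bibitem{CGR} J.~Chiquet, P.~Gutierrez, and G.~Rigaill. Fast tree inference with weighted fusion penalties. \emph{J. Comput. Graph. Statist.} 26, 2017.
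\bibitem{DM22} A.~Dunlap and J.-C. Mourrat. Local versions of sum-of-norms clustering. \emph{SIAM J. Math. Data Sci.} 4, 2022. arXiv:2109.09589.
\bibitem{DM24} A.~Dunlap and J.-C. Mourrat. Sum-of-norms clustering does not separate nearby balls. \emph{J. Mach. Learn. Res.} 25, 2024. arXiv:2104.13753.
\bibitem{GTS} N.~Garc\'ia Trillos and D.~Slep\v cev. Continuum limit of total variation on point clouds. \emph{Arch. Ration. Mech. Anal.} 220, 2016. arXiv:1403.6355.
\bibitem{HJBV} T.~D. Hocking, A.~Joulin, F.~Bach, and J.-P. Vert. Clusterpath: an algorithm for clustering using convex fusion penalties. In \emph{Proc. ICML}, 2011.
\bibitem{JVZ} T.~Jiang, S.~Vavasis, and C.~W. Zhai. Recovery of a mixture of Gaussians by sum-of-norms clustering. \emph{J. Mach. Learn. Res.} 21, 2020. arXiv:1902.07137.
\bibitem{LOL} F.~Lindsten, H.~Ohlsson, and L.~Ljung. Clustering using sum-of-norms regularization: with application to particle filter output computation. In \emph{IEEE Statistical Signal Processing Workshop}, 2011.
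\bibitem{MP} T.~M\"uller and M.~D. Penrose. Optimal Cheeger cuts and bisections of random geometric graphs. \emph{Ann. Appl. Probab.} 30, 2020. arXiv:1805.08669.
\bibitem{PDSD} K.~Pelckmans, J.~De Brabanter, J.~Suykens, and B.~De Moor. Convex clustering shrinkage. In \emph{PASCAL Workshop on Statistics and Optimization of Clustering}, 2005.
\bibitem{Po} A.~C. Ponce. An estimate in the spirit of Poincar\'e's inequality. \emph{J. Eur. Math. Soc.} 6, 2004.
\bibitem{RM} P.~Radchenko and G.~Mukherjee. Convex clustering via $\ell_1$ fusion penalization. \emph{J. R. Stat. Soc. Ser. B} 79, 2017. arXiv:1412.0753.
\bibitem{RX} S.~Rosen and J.~Xu. Affinity graph connectivity in convex clustering. arXiv:2605.24673, 2026.
\bibitem{St} E.~M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.
\bibitem{STY} D.~Sun, K.-C. Toh, and Y.~Yuan. Convex clustering: model, theoretical guarantee and efficient algorithm. \emph{J. Mach. Learn. Res.} 22, 2021. arXiv:1810.02677.
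\bibitem{XXJ} G.~Xu, Y.~Xia, and H.~Ji. Weighted total variation based convex clustering. arXiv:1808.09144, 2018.
\end{thebibliography}
\end{document}
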